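# Consistency of a Tensor Method for Hidden Markov Models with Singular Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor method of Balle, Hamilton and Pineau recovers an $n$-state hidden Markov model from exact moments when its emission and transition matrices have rank $n$. We keep the condition on emissions and allow the transition matrix $T$ to have rank $r$ as small as about $\sqrt n$. Prescribe the linear relations among the rows of $T$ arbitrarily, and let $\delta$ be the largest ratio $|I|/(\operatorname{rank}(I)-1)$ over sets $I$ of at least two rows. Suppose that $\delta\le r-1$ and all states are reachable. For almost every $T$ with the prescribed relations, we recover the model from exact moments of order at most three, apart from an unavoidable ambiguity in state-dependent stopping probabilities. The cost is $r^{O(r/(r-\delta))}$ plus a polynomial in the alphabet size. For rows in general position and fixed $\varepsilon>0$, this is polynomial up to $(1-\varepsilon)(r-1)^2$ states. The best earlier unconditional polynomial-time guarantee we know reaches about $r^2/2$. For every choice of relations, the condition on $\delta$ is sharp up to one state.

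## 1 Consistency of Tensor Decomposition with Singular Transitions

Consider a hidden Markov model (HMM) $A=\langle\alpha_0,\alpha_\infty,T,\{O_\sigma\}_{\sigma\in\Sigma}\rangle$ on $n\ge2$ states, with initial distribution $\alpha_0$. In state $i$ it stops with probability $\alpha_\infty(i)<1$. With probability $O_\sigma(i,i)$ it instead emits $\sigma$ and moves according to row $i$ of $T$. We allow $\alpha_\infty=0$, which gives the usual model for infinite sequences.

Balle et al. [2014, supplement, Section 1] prove that their tensor method returns $A$, up to a permutation of states, from exact moments. They assume that three factor matrices have rank $n$, and this forces $T$ to be invertible. Our goal is to determine how far that requirement can be relaxed. As in their analysis, consistency means exact recovery from exact moments. We prove no bound on sample complexity.

Some notation is needed first. Put

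$$D=I-\operatorname{diag}(\alpha_\infty),\qquad E_\sigma=O_\sigma D^{-1},\qquad Q=TD,\qquad \pi=D\alpha_0 .$$

The matrix $E\in\mathbb R^{\Sigma\times n}$ with $E(\sigma,i)=E_\sigma(i,i)$ has the emission distributions as its columns. The output begins with $x_1\cdots x_t$ with probability $\pi^\top E_{x_1}QE_{x_2}\cdots QE_{x_t}\mathbf 1$. Thus $(\pi,E,Q)$ determines the law of the output, and we call this triple the *visible parameters*.

Fix $\theta\in[0,1)$. For a nonempty string $x$ of length $t$, define the moment

$$h(x)=\sum_{j\ge0}\theta^j\Pr[x\text{ occupies positions }j+1,\dots,j+t]=a^\top E_{x_1}QE_{x_2}\cdots QE_{x_t}\mathbf 1, \tag{1}$$

where $a^\top=\pi^\top(I-\theta Q)^{-1}$.

**Assumption 1.** The matrix $E$ has rank $n$, and every entry of $a$ is positive.

For $\theta>0$, positivity of $a$ says only that each state is reachable. If $\alpha_0$ is positive, one may take $\theta=0$, and $h$ is then a prefix probability.

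A stochastic matrix of rank $r$ can always be written as $T=FG$, with $F\in\mathbb R^{n\times r}$, $G\in\mathbb R^{r\times n}$, $F\mathbf 1=\mathbf 1$ and $G\mathbf 1=\mathbf 1$. For instance, take $r$ independent rows of $T$ as the rows of $G$. Write $u_1,\dots,u_n$ for the rows of $F$ and $v_1,\dots,v_n$ for the columns of $G$. The $u_i$ satisfy exactly the same linear relations as the rows of $T$. Set $\operatorname{rk}(I)=\dim\operatorname{span}\{u_i:i\in I\}$, and define the *density*

$$\delta=\max_{I\subseteq[n],\ |I|\ge2}\ \frac{|I|}{\operatorname{rk}(I)-1}, \tag{2}$$

with $\delta=\infty$ if a denominator vanishes.

The factor $F$ will be arbitrary. "Almost every $G$" refers to Lebesgue measure on the polytope $\{G:G\mathbf 1=\mathbf 1,\ FG\ge0\}$. This polytope has nonempty interior in the affine space $G\mathbf 1=\mathbf 1$, since $FG>0$ when all entries of $G$ equal $1/n$.

**Theorem 1.** Let $F\in\mathbb R^{n\times r}$ have rank $r$, unit row sums and density $\delta\le r-1$. Let $s\ge4r/(r-\delta)$ be an integer. For almost every $G$, the following hold for every HMM with $T=FG$ that satisfies Assumption 1.

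1. Given $h$ on strings of length at most three, the algorithm below returns $(\pi,E,Q)$ up to a permutation of states. It uses $\operatorname{poly}(|\Sigma|)+r^{O(s)}$ arithmetic operations and one joint diagonalization of $n\times n$ matrices.
2. Every HMM with at most $n$ states and the same moments up to length three has $n$ states and the same visible parameters, up to a permutation.
3. If the stopping probability is known to be the same in all states, for example zero, then all of $A$ is recovered up to a permutation.

If any $r$ rows of $F$ are independent, then $\delta=\max\{2,n/(r-1)\}$. The theorem then applies whenever $n\le(r-1)^2$, and one can take $s=O(1/\varepsilon)$ when $n\le(1-\varepsilon)(r-1)^2$. Section 2 shows that the density condition is sharp up to one state. The end of this section shows that part 3 needs some restriction on stopping.

Invertibility of $T$ is standard in parameter recovery by moments [Anandkumar et al., 2012]. It is retained by work that relaxes the condition on emissions [Alexandrovich et al., 2016; Sharan et al., 2017; Bhaskara et al., 2019]. Siddiqi et al. [2010] allow low rank, but learn observable operators rather than HMM parameters. Huang et al. [2016] observed that, with full-rank emissions, a singular $T$ can be handled by finding the rank-one matrices in a linear space. We use the same reduction.

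For that rank-one problem, Kruskal's [1977] criterion stops at $n=2r-2$. When both $F$ and $G$ are generic, uniqueness holds up to $(r-1)^2$ [Chiantini and Ottaviani, 2012; Domanov and De Lathauwer, 2015], but the polynomial-time guarantees we know are weaker:

- For the quadratic method of De Lathauwer [2006], Johnston et al. [2023] proved success up to $(r-1)^2/4$.
- Dastidar et al. [2025] raised this to $(1-o(1))r^2/2$, and proved that the method fails beyond $(1+o(1))r^2/\sqrt2$.
- Telen and Vannieuwenhoven [2022] gave a higher-degree algorithm that reaches any fixed fraction less than one of $(r-1)^2$ in polynomial time, conditionally on a conjecture about Hilbert functions.

Our decomposition step is a dual form of the last algorithm. The new part is the analysis. It is unconditional, it leaves $F$ arbitrary, and it approaches the identifiability threshold of each individual $F$.

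We now describe the algorithm. Let $\operatorname{Sym}^sU\subseteq U^{\otimes s}$ denote the symmetric tensors. For a subspace $L\subseteq U\otimes V$ and $s\ge2$, its *prolongation* is

$$L^{(s)}=(\operatorname{Sym}^sU\otimes V)\cap(U^{\otimes(s-1)}\otimes L). \tag{3}$$

For $\xi,\eta\in U^*$, let $C_{\xi,\eta}:L^{(s)}\to L$ contract the first $s-1$ factors with $\xi^{\otimes(s-2)}\otimes\eta$. Arrange the moments as $h_\Sigma(\sigma)=h(\sigma)$, $H_{\Sigma,\Sigma}(\sigma,\tau)=h(\sigma\tau)$ and $H_\tau(\rho,\sigma)=h(\sigma\tau\rho)$.

1. Compute $L=\operatorname{span}\{H_\tau:\tau\in\Sigma\}$. Let $U$ and $V$ be the spans of all columns and all rows of these matrices, so that $L\subseteq U\otimes V$.
2. Compute $L^{(s)}$.
3. Choose $\xi$ with $C_{\xi,\xi}$ invertible. Find a basis $\hat z_1,\dots,\hat z_n$ of $L$ consisting of joint eigenvectors of $C_{\xi,\eta}C_{\xi,\xi}^{-1}$, as $\eta$ runs through a basis of $U^*$.
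4. Expand $H_\tau=\sum_i c(\tau,i)\hat z_i$. Divide each column of $c$ by its sum to obtain $\hat E$.
5. Put $\hat a=\hat E^+h_\Sigma$, $\hat Q=\operatorname{diag}(\hat a)^{-1}\hat E^+H_{\Sigma,\Sigma}(\hat E^+)^\top$ and $\hat\pi^\top=\hat a^\top(I-\theta\hat Q)$.

The analysis begins with the spaces formed in Step 1.

**Lemma 1.1.** Suppose that Assumption 1 holds and that $F$ and $G$ have rank $r$. Put $p_i=E\operatorname{diag}(a)Qe_i$ and $q_i=EQ^\top e_i$. Then

$$h_\Sigma=Ea,\qquad H_{\Sigma,\Sigma}=E\operatorname{diag}(a)QE^\top,\qquad H_\tau=\sum_iE(\tau,i)\,q_i\otimes p_i. \tag{4}$$

The space $L$ is spanned by the $q_i\otimes p_i$. There are isomorphisms $\mathbb R^r\to U$ and $\mathbb R^r\to V$ taking $u_i$ to $q_i$ and $D(i,i)v_i$ to $p_i$, respectively.

**Proof.** The identities are (1) written in coordinates. For the last one, group the terms of

$$h(\sigma\tau\rho)=\sum_{j,i,k}a(j)E(\sigma,j)Q(j,i)E(\tau,i)Q(i,k)E(\rho,k)$$

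by the middle state $i$. Since $E$ has a left inverse, each $q_i\otimes p_i$ is a combination of the $H_\tau$. Finally,

$$q_i=(EDG^\top)u_i,\qquad p_i=(E\operatorname{diag}(a)F)\,D(i,i)v_i ,$$

and both matrices in parentheses are injective. Their images are the spans of the $q_i$ and of the $p_i$. These spans equal $U$ and $V$ provided that no $v_i$ is zero. The assertion about $U$ and $V$ is made under this extra proviso, which holds in every application below. □

Call a family $(u_i,v_i)_{i\in[n]}$ *$s$-rigid* if it has the following three properties:

- no two of the $u_i$ are proportional;
- the tensors $u_i\otimes v_i$ are linearly independent;
- their span $L$ satisfies $\dim L^{(s)}\le n$.

In that case the tensors $u_i^{\otimes s}\otimes v_i$ form a basis of $L^{(s)}$. They lie in this space, and contraction with a form vanishing on no $u_i$ shows that they are independent. Rigidity is unchanged by isomorphisms of the two factors, by nonzero rescaling of the vectors, and by extension of scalars to $\mathbb C$. It is the only further property that the algorithm needs.

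**Lemma 1.2.** Suppose that Assumption 1 holds, that $F$ and $G$ have rank $r$, and that $(u_i,v_i)$ is $s$-rigid. Then the algorithm returns $(\pi,E,Q)$ up to a permutation, and part 2 of Theorem 1 holds.

**Proof.** Rigidity implies that no $v_i$ is zero. By Lemma 1.1, the family $(q_i,p_i)$ is $s$-rigid. We have

$$C_{\xi,\eta}(q_i^{\otimes s}\otimes p_i)=\xi(q_i)^{s-2}\eta(q_i)\,q_i\otimes p_i. \tag{5}$$

Hence $C_{\xi,\xi}$ is invertible exactly when all $\xi(q_i)$ are nonzero. In that case $q_i\otimes p_i$ is an eigenvector of $C_{\xi,\eta}C_{\xi,\xi}^{-1}$ with eigenvalue $\eta(q_i)/\xi(q_i)$. The vectors $q_i/\xi(q_i)$ are distinct, so the joint eigenspaces are lines. After relabeling, $\hat z_i$ is therefore a nonzero multiple of $q_i\otimes p_i$. The columns of $E$ sum to one, so (4) gives $\hat E=E$. It then gives $\hat a=a$, $\hat Q=Q$ and $\hat\pi=\pi$.

For uniqueness, suppose that $0\ne q\otimes p=\sum_ib_i\,q_i\otimes p_i$. Then $q^{\otimes s}\otimes p$ lies in $L^{(s)}$, so it equals $\sum_ic_i\,q_i^{\otimes s}\otimes p_i$ for some $c_i$. Contracting with $\eta^{\otimes(s-1)}$ gives

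$$b_i\,\eta(q)^{s-1}=c_i\,\eta(q_i)^{s-1}\qquad\text{for all }\eta\in U^*.$$

If $b_i\neq0$, this makes $q$ proportional to $q_i$. Only one $b_i$ can thus be nonzero, and the only rank-one matrices in $L$ are multiples of the $q_i\otimes p_i$.

Now take another HMM with $n'\le n$ states and the same moments. The identities (4) need no hypotheses, so $L$ is contained in the span of its $n'$ matrices $q_i'\otimes p_i'$. Since $\dim L=n$, we have $n'=n$, and these matrices form a basis of $L$. After relabeling, they are nonzero multiples of the $q_i\otimes p_i$. Comparing coefficients in (4) and using the column sums gives $E'=E$. The other identities in (4) give $a'=a$ and $Q'=Q$, whence $\pi'=\pi$. □

Every invertible $T$ gives a $2$-rigid family. Indeed, we may change coordinates so that $u_i=v_i=e_i$. An element of $L^{(2)}$ is then $\sum_iw_i\otimes e_i\otimes e_i$ with each $w_i\otimes e_i$ symmetric, so $w_i$ is a multiple of $e_i$. With $\theta>0$, Lemma 1.2 therefore covers every model treated by Balle et al. [2014], without an exceptional set.

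It remains to prove rigidity for singular $T$. Rigidity is an open condition on the $v_i$, so one example suffices. We build it by placing the $v_i$ in independent subspaces of dimension at most $s$, which makes the prolongation split into blocks. The algorithm itself never uses these blocks.

For the next three lemmas we work over $\mathbb C$, with $U=\mathbb C^r$ and $r\ge2$. *Generic* means outside a proper algebraic subset. For $t\ge2$, call $J\subseteq[n]$ *$t$-sparse* if

$$|I|\le(t-1)(\operatorname{rk}(I)-1)\qquad\text{for all }I\subseteq J\text{ with }|I|\ge2. \tag{6}$$

We use the matroid partition theorem [Edmonds and Fulkerson, 1965]. Given matroids with rank functions $\rho_1,\dots,\rho_b$ on one finite set, that set splits into $b$ parts, the $j$th independent in the $j$th matroid, if and only if $|I|\le\sum_j\rho_j(I)$ for every subset $I$. Empty parts are allowed.

The first lemma describes a single block. Its dimension count is of the kind used in proofs of generic uniqueness [Domanov and De Lathauwer, 2015].

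**Lemma 1.3.** Let $J$ be $t$-sparse, and let $(v_i)_{i\in J}$ be generic vectors in $V=\mathbb C^t$. Put $z_i=u_i\otimes v_i$ and $L=\operatorname{span}\{z_i:i\in J\}$.

(a) If $\sum_ic_iz_i$ has rank at most one, then at most one $c_i$ is nonzero. In particular, the $z_i$ are independent.

(b) If $\dot u\otimes v_i+u_i\otimes\dot v\in L$ for some $i\in J$, then $\dot u\in\mathbb Cu_i$.

**Proof.** (a) Fix a possible support $I$ of $c$, with $|I|\ge2$. If the sum has rank at most one, there is a line $\ell\subseteq V$ such that

$$\sum_{i\in I}c_i\,u_i\otimes(v_i\bmod\ell)=0. \tag{7}$$

For fixed $c$ and $\ell$, this is a linear condition of codimension $(t-1)\operatorname{rk}(I)$ on $(v_i)_{i\in J}$. The pair $([c],\ell)$ varies in dimension $(|I|-1)+(t-1)$. By (6), this is at most $(t-1)\operatorname{rk}(I)-1$. The tuples $(v_i)$ for which (7) has a solution therefore lie in a proper algebraic subset. Exclude these subsets for all $I$, and also the tuples with some $v_i=0$.

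(b) Fix $i$, and let $\overline{\operatorname{rk}}$ denote rank in $U/\mathbb Cu_i$. Applying (6) to $I\cup\{i\}$ shows that $|I|\le(t-1)\overline{\operatorname{rk}}(I)$ for every $I\subseteq J\setminus\{i\}$. Hence $J\setminus\{i\}$ splits into $t-1$ parts that are independent in the quotient.

Choose a basis $v_i,w_1,\dots,w_{t-1}$ of $V$, and set $v_j=w_k$ for $j$ in the $k$th part. For this choice, the $z_j$ with $j\ne i$ are independent modulo $U\otimes v_i+u_i\otimes V$. On the set $v_i\neq0$, this independence is a maximal-rank condition for a polynomial matrix, so it holds generically.

It follows that an element of $L$ of the form $\dot u\otimes v_i+u_i\otimes\dot v$ is a multiple of $z_i$. Reducing its first factor modulo $u_i$ gives $\dot u\in\mathbb Cu_i$. □

These two properties control the prolongation as soon as $s\ge t$, however large $U$ is. The proof uses the Buchsbaum–Rim complex [Lazarsfeld, 2004, Appendix B.2]. For a map of vector bundles $\varphi:\mathcal K_1\to\mathcal K_0$ with $\operatorname{rank}\mathcal K_1\ge\operatorname{rank}\mathcal K_0=t$, it is a finite complex

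$$\cdots\to\mathcal K_3\to\mathcal K_2\to\mathcal K_1\xrightarrow{\varphi}\mathcal K_0,\qquad
\mathcal K_j=\textstyle\bigwedge^{t+j-1}\mathcal K_1\otimes(\operatorname{Sym}^{j-2}\mathcal K_0)^*\otimes\det\mathcal K_0^*\quad(j\ge2), \tag{8}$$

which is exact on the open set where $\varphi$ is surjective. The technique of chasing cohomology through a complex that is exact outside a small set comes from Gruson et al. [1983].

**Lemma 1.4.** In the situation of Lemma 1.3, $\dim L^{(s)}\le|J|$ for every $s\ge t$.

**Proof.** Let $L^\perp\subseteq U^*\otimes V^*$ be the annihilator of $L$. On the projective space $\mathbb P$ of lines in $U$, consider

$$\varphi:L^\perp\otimes\mathcal O(-1)\to V^*\otimes\mathcal O,$$

given at $[u]$ by $\omega\otimes u\mapsto\omega(u,\cdot)$. Let $R_j$ be the space of forms of degree $j$ on $U$. The dual of $\operatorname{Sym}^sU\otimes V$ is $R_s\otimes V^*$, and by (3) the annihilator of $L^{(s)}$ in it is $R_{s-1}L^\perp$. Consequently,

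$$\dim L^{(s)}=\dim\operatorname{coker}H^0(\varphi(s)). \tag{9}$$

We first determine the sheaf $\mathcal C=\operatorname{coker}\varphi$. The dual of its fibre at $[u]$ is $\{v:u\otimes v\in L\}$. By (6), the points $[u_i]$, $i\in J$, are distinct. By Lemma 1.3(a), the fibre has dimension one at these points and is zero elsewhere.

By Nakayama's lemma, the stalk at $[u_i]$ is a quotient of the local ring by an ideal $\mathfrak a$ contained in the maximal ideal $\mathfrak m$. Suppose that $\mathfrak a\ne\mathfrak m$. Then $\mathfrak a+\mathfrak m^2\ne\mathfrak m$, so the quotient ring maps onto $\mathbb C[\epsilon]/(\epsilon^2)$. This map describes a tangent vector $[u_i+\epsilon\dot u]$ with $\dot u\notin\mathbb Cu_i$, along which $\mathcal C$ is free of rank one.

The resulting surjection from $V^*\otimes\mathbb C[\epsilon]/(\epsilon^2)$ is a vector $v+\epsilon\dot v$, with $v\ne0$, such that

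$$\omega(u_i+\epsilon\dot u,\ v+\epsilon\dot v)=0\pmod{\epsilon^2}\qquad\text{for all }\omega\in L^\perp .$$

The constant term lets us rescale so that $v=v_i$. The linear term then contradicts Lemma 1.3(b). Each nonzero stalk thus has length one, and

$$\dim H^0(\mathcal C(s))=|J|. \tag{10}$$

The map $\varphi$ is surjective outside a finite set, so we may form (8). Twist it by $\mathcal O(s)$, keeping the names $\mathcal K_j$. Let $\mathcal B_j\subseteq\mathcal K_j$ be the image of $\mathcal K_{j+1}$. For $j\ge1$, let $\mathcal Z_j$ be the kernel of $\mathcal K_j\to\mathcal K_{j-1}$. Then $\mathcal Z_j/\mathcal B_j$ has finite support, and so has no higher cohomology.

For $j\ge1$, the bundle $\mathcal K_{j+1}$ is a direct sum of copies of $\mathcal O(s-t-j)$. On projective space, $H^j(\mathcal O(e))=0$ whenever $j\ge1$ and $e\ge-j$. As $s\ge t$, we get $H^j(\mathcal K_{j+1})=0$.

We claim that $H^j(\mathcal Z_j)=0$ for all $j\ge1$. This is clear for large $j$. If it holds for $j+1$, the exact sequence

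$$0\to\mathcal Z_{j+1}\to\mathcal K_{j+1}\to\mathcal B_j\to0$$

gives $H^j(\mathcal B_j)=0$. Since $H^j(\mathcal Z_j/\mathcal B_j)=0$, the claim holds for $j$.

In particular $H^1(\mathcal Z_1)=0$, so $H^0(\mathcal K_1)\to H^0(\mathcal B_0)$ is onto. The cokernel in (9) is therefore $H^0(\mathcal K_0)/H^0(\mathcal B_0)$. This embeds in $H^0(\mathcal C(s))$, and (10) finishes the proof. □

We must next distribute the states among blocks so that (6) holds in each. This costs only a constant number of dimensions per block.

**Lemma 1.5.** Let $t_1,\dots,t_b\ge3$ be integers with $\sum_j(t_j-2)\ge\delta$. Then $[n]$ has a partition $J_1,\dots,J_b$ in which each $J_j$ is $t_j$-sparse.

**Proof.** We use a theorem of Edmonds [1970]. Let $g$ be an integer-valued, nondecreasing, submodular function equal to one on singletons. The sets $J$ satisfying $|I|\le g(I)$ for all nonempty $I\subseteq J$ are the independent sets of a matroid. Its rank on a set is the minimum of $\sum_kg(I_k)$ over partitions of that set into nonempty parts $I_k$.

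Apply this to

$$g_j(I)=(t_j-2)(\operatorname{rk}(I)-1)+1,$$

and call the resulting rank function $\rho_j$. Put $\lambda_j=(t_j-2)/\sum_k(t_k-2)$. If $|I|\ge2$, then (2) gives

$$g_j(I)\ge(t_j-2)|I|/\delta\ge\lambda_j|I|.$$

The bound $g_j(I)\ge\lambda_j|I|$ also holds for singletons. Summing over the parts of a partition shows that $\rho_j(I)\ge\lambda_j|I|$ for every $I$. Hence $\sum_j\rho_j(I)\ge|I|$, and $[n]$ splits into sets $J_j$ independent in the respective matroids.

If $I\subseteq J_j$ and $|I|\ge2$, then $\operatorname{rk}(I)\ge2$ because $\delta$ is finite. Therefore $|I|\le g_j(I)\le(t_j-1)(\operatorname{rk}(I)-1)$. □

The blocks can now be assembled.

**Lemma 1.6.** Suppose that $\delta\le r-1$ and $s\ge4r/(r-\delta)$. The tuples $(v_i)\in(\mathbb R^r)^n$ for which $(u_i,v_i)$ is $s$-rigid form a nonempty Zariski-open set.

**Proof.** No two $u_i$ are proportional, since $\delta$ is finite. Independence of the $u_i\otimes v_i$ is an open condition. Where it holds, $L^{(s)}$ is isomorphic to the kernel of

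$$(U^{\otimes(s-1)})^n\to(U^{\otimes s}/\operatorname{Sym}^sU)\otimes V,\qquad(w_i)\mapsto\sum_i[w_i\otimes u_i]\otimes v_i,$$

with $V=\mathbb C^r$. The matrix of this map is linear in the $v_i$, with real coefficients. Having kernel of dimension at most $n$ is thus also an open condition. A nonzero polynomial cannot vanish at all real points, so it suffices to find one complex example.

If $r\le s$, the whole set $[n]$ is $r$-sparse, and Lemmas 1.3 and 1.4 apply with $t=r$.

If $r>s$, write $r=t_1+\dots+t_b$ with $1\le t_j\le s$ and $b=\lceil r/s\rceil\le2r/s$. Then

$$\sum_j(t_j-2)=r-2b\ge r-4r/s\ge\delta .$$

Discarding the terms with $t_j\le2$ does not decrease this sum. For the remaining terms, take the partition $(J_j)$ from Lemma 1.5 and independent subspaces $V_j\subseteq\mathbb C^r$ of dimensions $t_j$. Choose the $v_i$ with $i\in J_j$ generically in $V_j$, and let $L_j$ be the span of the corresponding $u_i\otimes v_i$.

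By Lemma 1.3, all the $u_i\otimes v_i$ are independent, and $L=\bigoplus_jL_j$. Symmetry in (3) involves only the factors $U$, so it can be checked separately on each $V_j$. Thus $L^{(s)}=\bigoplus_jL_j^{(s)}$. Lemma 1.4 gives $\dim L^{(s)}\le\sum_j|J_j|=n$. □

**Proof of Theorem 1.** By Lemma 1.6, the matrices $G\in\mathbb R^{r\times n}$ of rank $r$ that give an $s$-rigid family form a nonempty Zariski-open set. This set contains a matrix with no zero row sum, and it is invariant under nonzero rescaling of rows. It therefore meets the affine space $G\mathbf 1=\mathbf 1$, and its complement in that space has measure zero. Lemma 1.2 now gives correctness and uniqueness. The operations are counted in Section 3.

Finally, the HMMs with visible parameters $(\pi,E,Q)$ correspond exactly to the solutions of

$$y\ge\mathbf 1,\qquad Qy=\mathbf 1,\qquad\pi^\top y=1, \tag{11}$$

through $D=\operatorname{diag}(y)^{-1}$, $T=QD^{-1}$, $\alpha_0=D^{-1}\pi$ and $O_\sigma=E_\sigma D$. If all stopping probabilities agree, then $y=\mathbf 1/(\pi^\top\mathbf 1)$. This proves part 3. □

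System (11) describes all the remaining ambiguity. It has a unique solution when $T$ is invertible. If $r\le n-2$ and $\alpha_\infty$ is positive, its equations have rank at most $n-1$ and the true solution satisfies the inequalities strictly. It then has infinitely many solutions, all with the same output law, so no method can recover $\alpha_\infty$.

## 2 Sharpness of the Density Condition

The hypothesis $\delta\le r-1$ says that $|I|\le(r-1)(\operatorname{rk}(I)-1)$ whenever $|I|\ge2$. We show that exceeding this bound by two states on any one set can make even the emissions unidentifiable. The case of two equal rows appears in Alexandrovich et al. [2016, Example 1]. We do not settle the case where the largest excess is exactly one.

**Theorem 2.** Let $F\in\mathbb R^{n\times r}$ have rank $r$ and unit row sums. Suppose that some nonempty $I\subseteq[n]$ satisfies

$$|I|\ge(r-1)(\operatorname{rk}(I)-1)+2. \tag{12}$$

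For almost every $G$, the following holds. Take any HMM with $T=FG$, equal stopping probabilities, a positive matrix $E$ of rank $n$, and a positive initial distribution in the row space of $T$, such as the stationary distribution. Then infinitely many $n$-state HMMs with distinct emission matrices have the same output law.

**Proof.** Take $I$ minimal subject to (12), and label the states so that $1,2\in I$. Put $U_I=\operatorname{span}\{u_i:i\in I\}$, $k=\dim U_I$, $V=\mathbb R^r$ and $z_i=u_i\otimes v_i$.

For $I'\subseteq I\setminus\{1,2\}$, minimality applied to $I'\cup\{1\}$ gives

$$|I'|\le(r-1)(\operatorname{rk}(I'\cup\{1\})-1).$$

Thus $I\setminus\{1,2\}$ splits into $r-1$ sets that are independent in $U_I/\mathbb Ru_1$. It has at least $(r-1)(k-1)$ elements, so each part is a basis of this quotient. The choice of vectors in the proof of Lemma 1.3(b) now shows that, for generic $G$, we have $v_1\ne0$ and

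$$U_I\otimes v_1+u_1\otimes V+\operatorname{span}\{z_i:i\in I\setminus\{1\}\}=U_I\otimes V. \tag{13}$$

This condition is invariant under rescaling the rows of $G$. As in the proof of Theorem 1, it holds for almost every $G$ in our polytope. We may also assume that $T$ is positive, since this excludes only the boundary.

Consider the equation

$$u\otimes v=z_1+\sum_{i\in I\setminus\{1\}}c_iz_i, \tag{14}$$

where $u\in U_I$, and $v$ lies in a fixed affine hyperplane through $v_1$ that misses the origin. There are $kr$ equations and $k+(r-1)+(|I|-1)\ge kr+1$ unknowns. By (13), the derivative at the solution $(u_1,v_1,0)$ is surjective. The nearby real solutions therefore form a manifold of positive dimension. On it, $c$ determines $u$ and $v$, so $c$ takes infinitely many values arbitrarily close to zero.

Take such a solution, and put $c_i=0$ outside $I$. Write $o_i$ for the columns of $E$. Define

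$$u_1'=\frac{u}{\mathbf 1^\top u},\qquad v_1'=(\mathbf 1^\top u)v,\qquad o_1'=o_1,$$

$$u_i'=u_i,\qquad v_i'=(1-c_i)v_i,\qquad o_i'=\frac{o_i-c_io_1}{1-c_i}\qquad(i\ne1).$$

Let $F',G',E'$ be the corresponding matrices. By (14), $\sum_io_i'\otimes u_i'\otimes v_i'=\sum_io_i\otimes u_i\otimes v_i$. Equivalently,

$$G'E'_\sigma F'=GE_\sigma F=:N_\sigma\qquad\text{for all }\sigma\in\Sigma. \tag{15}$$

The rows of $F'$ and the columns of $E'$ sum to one. Summing (15) over $\sigma$ gives $G'\mathbf 1=G'F'\mathbf 1=GF\mathbf 1=\mathbf 1$.

Write $\alpha_0^\top=\gamma^\top G$, so that $\gamma^\top\mathbf 1=1$. Set $T'=F'G'$ and $\alpha_0'^\top=\gamma^\top G'$. For solutions close enough to $(u_1,v_1,0)$, the parameters $T',E',\alpha_0'$ are positive. Together with the original stopping probability $\beta$, they define an HMM.

In both models, the prefix $x_1\cdots x_t$ has probability $(1-\beta)^t\gamma^\top N_{x_1}\cdots N_{x_t}\mathbf 1$. Their output laws therefore agree. Finally, $o_i'-o_1=(o_i-o_1)/(1-c_i)$ for $i\neq1$, and $o_i\ne o_1$. Different values of $c$ thus give different emission matrices. □

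## 3 Implementation Details

This section completes the operation count and explains how to choose $s$.

### 3.1 Cost of the Decomposition

Steps 1, 4 and 5 are linear algebra on arrays with at most $|\Sigma|^3$ entries. Step 2 solves a linear system with $r^{s+1}$ unknowns and $r^{O(s)}$ equations.

For Step 3, try the forms $\xi=(1,j,\dots,j^{r-1})$ for $j=0,\dots,n(r-1)$. Each $q_i$ is annihilated by at most $r-1$ of them, so by (5) one of them makes $C_{\xi,\xi}$ invertible. Since $n\le\delta(r-1)<r^2$, the total is $\operatorname{poly}(|\Sigma|)+r^{O(s)}$ operations, apart from the joint diagonalization of $r$ commuting matrices of size $n$. No step uses randomness.

### 3.2 Choice of the Order

None of $n$, $r$ and $\delta$ has to be supplied. Under the hypotheses of Theorem 1, $n=\dim L$ and $r=\dim U$. One can increase $s$ from $2$ until $\dim L^{(s)}=\dim L$. The family is then $s$-rigid, so Lemma 1.2 applies. This happens no later than $s=\lceil4r/(r-\delta)\rceil$.

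For rows in general position, a smaller order suffices. Suppose that any $r$ rows of $F$ are independent and that $s\ge3$ divides $r$. Every set of at most $(s-1)(r-1)$ states is then $s$-sparse. The proof of Lemma 1.6, with $r/s$ blocks of dimension $s$, gives generic $s$-rigidity whenever

$$n\le\left(1-\frac1s\right)r(r-1).$$

For large $r$ divisible by $s$, order three therefore passes the earlier guarantee of $r^2/2$. Order four passes the $r^2/\sqrt2$ barrier of the quadratic method.
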